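# Cutoff from typical data for fiber walks in bounded continuous exponential families

Claude

*Autonomous unpublished manuscript*

The fiber walk samples $N$ observations given a sufficient statistic by redrawing $k$ of them at a time. Suppose that $k\ge3$ is fixed, that the statistic has compact connected support in $\mathbb R^d$, and that the $(k-1)$st power of its characteristic function is integrable. We show that, from data generated by the model, the unordered sample has a total variation cutoff at $(N/k)\log N$ steps. For minimal analytic families on compact connected manifolds this covers all large $k$, and the same cutoff holds for every $k\ge d+1$ when the output is finely rounded. The proofs use entropy inequalities and spanning tree packings.

## 1. Introduction

This paper determines how long to run a simple Markov chain that samples a continuous exponential family, with bounded sufficient statistic, conditionally on that statistic. Such samples calibrate exact tests of fit. On finite sample spaces, Diaconis and Sturmfels (1998) obtained connected chains from generators of toric ideals. Two of the final remarks in their Section 2.1 look past the algebra. Remark (iii) suggests handling continuous families by changing a few observations at a time. Remark (v) defines the fiber walk, which redraws a few observations given their share of the sufficient statistic. We study the chain obtained by combining the two.

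Neyman's smooth model shows what is at issue. The observations have density proportional to $\exp(\theta_1x+\dots+\theta_4x^4)$ on $[0,1]$. An exact test compares the data with other samples having the same first four power sums. Four power sums determine four numbers up to order, so a move must involve at least five observations. Diaconis, Holmes and Shahshahani (2013) choose five at random and redraw them on the curve where their power sums are fixed.

About $(N/5)\log N$ steps pass before every observation has been chosen, and until then the output contains original data points. For data from the model, nothing more is needed. After $(1+\varepsilon)(N/5)\log N$ steps the unordered output, rounded to $N^{o(1)}$ digits, is within $o(1)$ in total variation of a rounded exact sample. If $k\ge13$ observations are redrawn at each step, the same holds after $(1+\varepsilon)(N/k)\log N$ steps with no rounding.

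For the general case, let $\mathcal X$ be a standard Borel space and let $T:\mathcal X\to\mathbb R^d$ be bounded and measurable. Fix a member $\mu$ of an exponential family
$$P_\theta(dx)=Z(\theta)^{-1}e^{\theta\cdot T(x)}\mu_0(dx).$$
For $X_1,X_2,\dots$ independent with law $\mu$, put $S_m=T(X_1)+\dots+T(X_m)$. The law $\pi_t$ of $(X_1,\dots,X_N)$ given $S_N=t$ does not involve $\theta$. One step of the *$k$-fiber walk* picks $k$ coordinates uniformly and redraws them from $\mu^k$, conditioned on their current sum of $T$. The walk is reversible for $\mu^N$ and preserves $S_N$.

**DEFINITION.** An integer $k\ge2$ is *admissible* if

(a) the law of $T(X_1)$ has connected support;

(b) $S_{k-1}$ has a Lebesgue density which lies in $L^{1+c}$ for some $c>0$ and is bounded away from zero on some ball.

It is *strongly admissible* if, in addition, $k\ge3$ and

(c) $\int_{\mathbb R^d}|\varphi|^{k-1}<\infty$, where $\varphi$ is the characteristic function of $T(X_1)$.

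The main result is that, for strongly admissible $k$ and data drawn from $\mu$, the unordered sample has a total variation cutoff at $(N/k)\log N$. The location does not depend on the family, its dimension or the parameter. For admissible $k$ the same holds after fine rounding. These statements hold even though the walk can be reducible.

Section 2 states the theorems, reviews earlier work and proves the lower bounds. Section 3 studies the moves. Section 4 shows that, outside a high-information regime, each step destroys nearly a fraction $k/N$ of whatever is known about the sample, up to a small additive error. Section 5 deduces the upper bounds. Section 6 checks the definition for analytic families and gives examples.

## 2. The fiber walk

### 2.1. Rates of convergence

Throughout, $\mu$, $T$ and $k$ are fixed and $N\to\infty$. The walk $X^0,X^1,\dots$ starts from $X^0\sim\mu^N$. For a function $F$ of the sample, put
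$$d_F(s)=\mathbb E\,\big\|\,\mathrm{law}(F(X^s)\mid X^0)-\pi_{S_N}\circ F^{-1}\big\|_{TV}.$$
Write $d(s)$ when $F$ is the unordered sample itself. Let $t_N=(N/k)\log N$.

**THEOREM 2.1.** *Let $k$ be strongly admissible and fix $\varepsilon>0$. Then $d(s)\to0$ for $s\ge(1+\varepsilon)t_N$, and $d(s)\to1$ for $s\le(1-\varepsilon)t_N$.*

**THEOREM 2.2.** *Let $k$ be admissible and fix $\varepsilon>0$.*

(a) *Let $F=F_N$ be a symmetric measurable function with at most $e^b$ values, where $b=b_N\to\infty$ and $b\le N^{1+o(1)}$. Then $d_F(s)\to0$ for $s\ge(1+\varepsilon)(N/k)\log b$.*

(b) *Let $F$ be the histogram for a partition of $\mathcal X$ into at most $\exp(N^{o(1)})$ cells, whose largest $\mu$-mass is $o(N^{-2})$. Then $d_F(s)\to0$ for $s\ge(1+\varepsilon)t_N$, and $d_F(s)\to1$ for $s\le(1-\varepsilon)t_N$.*

**REMARKS.** (i) By Markov's inequality, the conclusions hold for all data outside a set of vanishing probability. They therefore hold under contiguous alternatives too. They can fail for particular starting points, whatever the value of $k$; see Example 6.4.

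(ii) Symmetric test statistics ignore the order of the observations. If an ordered sample is wanted, one uniform shuffle at the end provides it.

(iii) A step is one exact conditional draw of $k$ observations. The theorems give no explicit error bounds. They do not cover growing $d$, or unbounded statistics such as that of the untruncated gamma family.

### 2.2. Literature review

Gibbs samplers for exact tests in the gamma and von Mises families were used by Lockhart, O'Reilly and Stephens (2007, 2009). Diaconis, Holmes and Shahshahani (2013) derive the conditional densities from the co-area formula and discuss ergodicity for Neyman's model. Besag and Clifford (1989) obtain valid tests without mixing, although these need not reproduce the exact conditional test. Barber and Janson (2022) condition on an approximately sufficient statistic.

Most work on rates comes from kinetic theory, where the components of $T$ are conserved quantities and a step is a collision. The spectral gap of Kac's walk was bounded by Janvresse (2001) and computed by Carlen, Carvalho and Loss (2003). Caputo (2008) allows general conservation laws and bounds the gap, provided the three-particle gap is large enough on every fiber. Total variation bounds of order $N\log N$ are due to Smith (2014) for the simplex and Pillai and Smith (2017) for the sphere. Caputo, Quattropani and Sau (2025) prove a Wasserstein cutoff for exchange models with one conserved mass. These mixing results use the special form of the collisions. We know of no earlier total variation cutoff for a general class of continuous exponential families.

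Several ideas below are borrowed. Revealing one coordinate at a time is the method of Lu and Yau (1993). That the resulting correlations telescope is the observation behind the pinning arguments of Montanari (2008) and Raghavendra and Tan (2012). The use of edge-disjoint spanning trees is suggested by the rigidity theorem of Tay (1984).

### 2.3. Conventions and lower bounds

From now on $k$ is admissible. After an affine change, $T$ has mean $0$ and identity covariance. We discard the null set where $T(x)$ is outside the support of its law. Constants $c,C$ may depend on $\mu,T,k$.

For $m\ge k-1$, let $p_m$ be the density of $S_m$ and $h_m$ its differential entropy. The $h_m$ are finite and nondecreasing. Put $C_0=h_k-h_{k-1}$. By (b) and the Hausdorff–Young inequality, some power of $|\varphi|$ is integrable. Hence, for large $m$,
$$p_m\le C,\qquad \mathbb E[1/p_m(S_m)]\le Cm^d,\qquad h_m-\tfrac d2\log m\ \text{ converges}.\tag{2.1}$$
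The second bound holds because $T$ is bounded. The last statement is the entropic central limit theorem [see Barron (1986)]. Here it follows from uniform convergence of the normalized densities and their bounded second moments.

We write $\mathrm{KL}$ for relative entropy and $I(A;B\mid E)$ for conditional mutual information. The information density $i(A;B\mid E)$ is the log likelihood ratio whose mean is $I(A;B\mid E)$. Information densities obey the chain rule and satisfy $\mathbb Ee^{-i}\le1$. We also use
$$Q(G)\le\mathrm{KL}(Q\|Q')+\log Q'(e^G),\qquad \int\big(\sqrt{dQ}-\sqrt{dQ'}\big)^2\le\mathrm{KL}(Q\|Q').\tag{2.2}$$
A $[0,1]$-valued U-statistic of order $j$ in $m$ i.i.d. variables exceeds its mean by $\varepsilon$ with probability at most $\exp(-2\lfloor m/j\rfloor\varepsilon^2)$ [Hoeffding (1963)].

**PROOF OF THE LOWER BOUNDS.** For $s\le(1-\varepsilon)t_N$, the expected number of coordinates never chosen tends to infinity. Their indicators are negatively correlated. So $X^s$ and $X^0$ share a point with probability tending to one.

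Let $X'$ be conditionally independent of $X^0$ with law $\pi_{S_N}$. By (2.1), each half of $X'$ has mutual information $O(1)$ with $X^0$. Under independence, that half would share a cell with $X^0$ with probability $o(1)$. By (2.2), the true probability is also $o(1)$. This proves the lower bound in Theorem 2.2(b). Since $\mu$ has no atoms, the same argument with points in place of cells proves the lower bound in Theorem 2.1. ∎

## 3. Some geometry of the moves

Let $P$ be conditional expectation given $S_k$ on $L^2(\mu^k)$. Given $S_k=s$, the density of $X_1$ with respect to $\mu$ is
$$\kappa(x,s)=p_{k-1}(s-T(x))/p_k(s).$$
Put $Rg(s)=\int\kappa(x,s)g(x)\,\mu(dx)$ and
$$\omega(L)=\sup_x\Pr\{\kappa(x,T(x)+S_{k-1})>L\}.$$

**LEMMA 3.1.** *We have $\omega(L)\to0$ as $L\to\infty$, and $R:L^2(\mu)\to L^2(p_k)$ is compact.*

**PROOF.** The map $u\mapsto p_{k-1}(\cdot-u)$ is continuous into $L^1$. For almost every value $u$ of $T$, hence for every $u$ in its support, this translate gives no mass to $\{p_k=0\}$. So the continuous functions
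$$u\mapsto\int\big(p_{k-1}(s-u)-Lp_k(s)\big)_+ds$$
decrease to zero on the support as $L\to\infty$. The convergence is uniform by Dini's theorem, and twice their supremum bounds $\omega(2L)$.

The kernel $\kappa1_{\{\kappa\le L\}}$ is Hilbert–Schmidt. By Schur's test, the rest of $\kappa$ has operator norm at most $\omega(L)^{1/2}$. ∎

A *$k$-move* changes at most $k$ coordinates and preserves their sum of $T$. The next lemma replaces the connectivity supplied by a Markov basis.

**LEMMA 3.2.** *Fix $\ell$. Let $X\sim\mu^\infty$, and obtain $X'$ by redrawing the first $\ell$ coordinates given their sum. There is a random finite sequence of $k$-moves $X=Z^0,Z^1,\dots,Z^J=X'$ such that, with $Z^j=X'$ for $j>J$, the law of every $Z^j$ is absolutely continuous with respect to $\mu^\infty$.*

**PROOF.** Let $p_{k-1}$ be bounded below on the ball with center $w_0$ and radius $3\lambda$. Divide the coordinates after the $\ell$th into two infinite classes. Group the first class into $(k-1)$-tuples. The *hub* is the first tuple whose sum is within $\lambda$ of $w_0$.

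The values of $T$ in the second class are almost surely dense in the support, which is connected. So each $X_i$, $i\le\ell$, can be joined to $X_i'$ by a finite chain of observations from that class, along which $T$ changes by at most $\lambda/(2d)$ per link. Take the chains disjoint. Assign to each member of a chain, except $X_i'$, the next member as its *target*. Say that $q$ observations have targets. Their $q$ increments of $T$ sum to zero.

Steinitz's lemma says that vectors in $\mathbb R^d$ of norm at most $1$ and sum zero can be ordered so that all partial sums have norm at most $d$ [Grinberg and Sevast'yanov (1980)]. So order the increments to have partial sums of norm at most $\lambda/2$.

Make two passes in this order. In the first, replace each observation by an independent draw from $\mu$, conditioned on $T$ lying in a rational ball of diameter at most $\lambda/(2q)$ that contains the target's value of $T$. In the second, replace that draw by the target itself. The total change in the sum never exceeds $\lambda$. With each replacement, redraw the hub from $\mu^{k-1}$ given the sum that compensates for this change. These are $k$-moves. Finally, return the hub to its original value and restore the order by transpositions. The result is $X'$.

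There are countably many choices of chains, order, balls and hub, so fix one. During the passes, the coordinates outside the hub are independent absolutely continuous draws together with distinct coordinates of $X$ (first pass) or of $X'$ (second pass). The original hub is independent of these and of the change in the sum. Given them, the new hub sum therefore has a density supported where $p_{k-1}>0$. This gives absolute continuity. The remaining states are finite permutations of $X'$. ∎

**LEMMA 3.3.** *If $g\in L^2(\mu)$ is orthogonal to $1,T_1,\dots,T_d$, then*
$$\Big\|(1-P)\sum_{j\le k}g(x_j)\Big\|\ge c\|g\|.$$

**PROOF.** The square of the left side is $k\|g\|^2-k^2\|Rg\|^2$. Since $R$ is compact, it suffices to show that $g=0$ when $\sum_{j\le k}g(X_j)$ is a function of $S_k$.

In that case the moves of Lemma 3.2 almost surely preserve the sum of $g$. Thus $\sum_{j\le\ell}g(X_j)=G_\ell(S_\ell)$ for every $\ell$. On a ball $O$ where $p_{k-1}$ is bounded below, $G_{k-1}$ is square integrable and
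$$G_{k-1}(w)+G_{k-1}(w')=G_{2k-2}(w+w')\quad\text{a.e.}$$
Applying $\nabla_w-\nabla_{w'}$ in the sense of distributions shows that $G_{k-1}(w)=\xi\cdot w+c_1$ on $O$. So, for almost every $x$,
$$g(x)-\xi\cdot T(x)+c_1=G_k(s)-\xi\cdot s\quad\text{for a.e. }s\in T(x)+O.$$
The left side agrees at any two such $x$ whose translates of $O$ overlap. By connectedness it is constant. Orthogonality now gives $g=0$. ∎

For small $a\in\mathbb R^d$, let $\mu_a$ be the member of the family under which $T$ has mean $a$. Fix $a_0>0$ so that $\frac12\le d\mu_a/d\mu\le2$ for $|a|\le a_0$. The operator $P$ is also conditional expectation under $\mu_a^k$.

**LEMMA 3.4.** *For each $M$ there are $\eta\in(0,a_0]$, a constant $C$ and finitely many bounded functions $\psi_l$ with the following property. Let $\rho$ be a probability on $\mathcal X$ and put $a=\rho(T)$. Suppose $|a|\le\eta$, $|\rho(\psi_l)-\mu(\psi_l)|\le\eta$ for all $l$, and $\mathrm{KL}(\rho\|\mu_a)\le M$. Then $u=(d\rho/d\mu_a)^{1/2}$ satisfies*
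$$\|u-1\|^2_{L^2(\mu_a)}\le C\|(1-P)u^{\otimes k}\|^2_{L^2(\mu_a^k)}.$$

**PROOF.** Otherwise there is a sequence $\rho_n$ converging to $\mu$ on a countable determining class of bounded functions, with $a_n\to0$ and $\|(1-P)u_n^{\otimes k}\|=o(\|u_n-1\|)$. Norms under $\mu_{a_n}$ and $\mu$ agree up to a factor $1+o(1)$, so we use $\mu$.

The entropy bound and Jensen's inequality give $\mu(u_n)\ge\frac12e^{-M/2}$. Taking conditional expectations given $x_1$,
$$\mu(u_n)^{k-1}u_n=R^*(Pu_n^{\otimes k})+o(1)\quad\text{in }L^2(\mu).$$
Thus $(u_n)$ is precompact. Any limit $u$ has $u^2\mu=\mu$, so $g_n=u_n-1\to0$.

We have $\int(2g_n+g_n^2)\psi\,d\mu_{a_n}=0$ for $\psi$ in the span of $1,T_1,\dots,T_d$. So the projection of $g_n$ on that span is $o(\|g_n\|)$. Since $u_n^{\otimes k}=1+\sum_jg_n(x_j)+O(\|g_n\|^2)$, this contradicts Lemma 3.3. ∎

## 4. Some information theory

A *pair* of size $n$ consists of $Y\sim\mu^n$ and a random element $W$ of a standard Borel space, such that $Y$ is exchangeable given $W$ and
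$$H=I(W;Y\mid S_n)<\infty.$$
In this section $S_m=T(Y_1)+\dots+T(Y_m)$. One should think of $W$ as what an observer knows about the sample. Write $i_*=i(W;Y\mid S_n)$ and
$$H_m=I(W;Y_{\le m}\mid S_n,Y_{>m}),\qquad D=H_k.$$
The $H_m$ increase to $H_n=H$. Redrawing $Y_{\le k}$ given $S_k$ lowers $H$ by exactly $D$, and shuffling cannot raise it. So one step of the walk gives a pair with
$$H'\le H-D.\tag{4.1}$$
Our aim is to bound $D$ from below.

Put $V_m=(W,S_n,Y_{>m})$ and $\delta_m=I(V_m;Y_1)$. The chain rule, exchangeability and independence give, for $m\ge k$,
$$\delta_m=H_m-H_{m-1}+h_m-h_{m-1},\qquad \delta_n\le\dots\le\delta_k\le D+C_0.\tag{4.2}$$
For $m\ge2k$ they give
$$I(V_m;Y_{\le k}\mid S_k)\le D,\qquad I(V_m;Y_{\le k})=\delta_m+\dots+\delta_{m-k+1}\le k\delta_{m-k}.\tag{4.3}$$

Suppose $Y_1,\dots,Y_m$ are exchangeable given some $V$. Let $Q$ be the law of $Y_{\le k}$ given $V$. Let $\rho$ denote its one-dimensional marginal, and also the density of that marginal with respect to $\mu$. Let $D_V$ be the relative entropy of $Q$ with respect to the law obtained from $Q$ by redrawing given $S_k$. Then $\mathbb ED_V=I(V;Y_{\le k}\mid S_k)$. For a test function $F\ge0$ and a bounded function $\psi$,
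$$D_V\ge Q(\log F)-Q(\log PF),\tag{4.4}$$
$$\rho(\psi)=\mathbb E\Big[\frac1m\sum_{j\le m}\psi(Y_j)\,\Big|\,V\Big].\tag{4.5}$$
The first is (2.2) applied given $S_k$, and $F$ may depend on $V$.

### 4.1. An inequality of the right order

**LEMMA 4.1.** *For $2k\le m\le n$,*
$$\delta_m\le CD+C(\delta_{m-k}-\delta_m)+\frac d{2m}+Cm^{-3/2}.$$

**PROOF.** Take $V=V_m$, so that $\rho(T)=S_m/m$. Let $a=S_m/m$ if this has norm at most $a_0$, and let $a=0$ otherwise. Put $K=\mathrm{KL}(\rho\|\mu_a)$. Then $\mathrm{KL}(\rho\|\mu)=K+\mathrm{KL}(\mu_a\|\mu)$, and the last term is $|a|^2/2+O(|a|^3)$. Hence
$$\delta_m\le\mathbb EK+\frac d{2m}+Cm^{-3/2}.\tag{4.6}$$

Let $\Delta=\int(\sqrt{d\rho}-\sqrt{d\mu_a})^2$ and $E=\{x:\rho(x)>4\}$. The density $d\rho/d\mu_a$ exceeds $2$ on $E$ and is at most $8$ off $E$. Comparing $z\log z-z+1$ with $(\sqrt z-1)^2$ gives
$$\rho(E)\le C\Delta,\qquad K\le C\Delta+2\int_E\rho\log\rho\,d\mu.\tag{4.7}$$

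To bound the integral, use (4.4) with
$$F=1+\frac{\rho(y_1)1_E(y_1)}{\max\{\kappa(y_1,S_k),1\}}.$$
Then $PF\le1+\rho(E)$ and $\log F\ge1_E(y_1)(\log\rho(y_1)-\log_+\kappa)_+$.

Fix $L\ge1$ with $\omega(L)\le\frac14$. Let $\Omega$ be the event that fewer than half of the $(k-1)$-subsets $J$ of $\{2,\dots,m\}$ satisfy $\kappa(Y_1,T(Y_1)+\sum_{j\in J}T(Y_j))\le L$. Hoeffding's inequality, applied to the subsets of $\{k+1,\dots,m\}$, gives $\Pr(\Omega\mid Y_{\le k})\le Ce^{-cm}$.

The event $\Omega$ is symmetric in $Y_2,\dots,Y_m$, so on its complement we may average $\log F$ over $J$. This gives
$$\mathbb E\log F\ge\tfrac12\mathbb E\int_E\rho\log\rho\,d\mu-(\log L)\,\mathbb E\rho(E)-\mathbb E[\log_+\kappa(Y_1,S_k);\Omega].$$
The last expectation is at most $Ce^{-cm}$, because $\log\kappa(Y_1,S_k)$ is an information density with finite mean $C_0$. Combining this with (4.3), (4.4) and (4.7),
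$$\mathbb EK\le4D+C_1\mathbb E\Delta+Ce^{-cm}.\tag{4.8}$$

Take $M=4C_1$ in Lemma 3.4. If $K>M$, then $C_1\Delta\le K/2$, since $\Delta\le2$. By (4.5), Jensen's inequality and the exponential bound for bounded sums, the other hypotheses of that lemma fail with probability at most $Ce^{-cm}$.

By (2.2), $u^{\otimes k}$ is within $\mathrm{KL}(Q\|\rho^k)^{1/2}+D_V^{1/2}$ of a function of $S_k$ in $L^2(\mu_a^k)$. So when Lemma 3.4 applies,
$$\Delta\le C\big(D_V+\mathrm{KL}(Q\|\rho^k)\big).$$
By (4.3), $\mathbb E\,\mathrm{KL}(Q\|\rho^k)\le k(\delta_{m-k}-\delta_m)$. Substitute these bounds in (4.8), absorb $\mathbb EK/2$ on the left, and use (4.6). ∎

**THEOREM 4.2.** *There are numbers $e_\ell\to0$ such that every pair satisfies*
$$H_m-H_\ell\le CmD+CH_\ell/\ell+e_\ell\qquad(4k\le\ell\le m\le n),\tag{4.9}$$
$$H_m\le CmD+C\qquad(k\le m\le n).\tag{4.10}$$

**PROOF.** Sum Lemma 4.1 over the indices $\ell+1,\dots,m$ and use (4.2). By (2.1), the harmonic sum cancels $h_m-h_\ell$, up to an error that vanishes as $\ell\to\infty$, uniformly in $m$. The differences of the $\delta$'s telescope to at most $k\delta_{\ell+1-k}$. By monotonicity,
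$$\delta_{\ell+1-k}\le\frac2\ell\sum_{j=k+1}^{\ell}\delta_j\le\frac2\ell(H_\ell+h_\ell-h_k).$$
This gives (4.9). For (4.10), take $\ell=4k$ and note from (4.2) that $H_j\le j(D+C_0)$ for $j\ge k$. ∎

### 4.2. The sharp constant

**LEMMA 4.3.** *For each $\varepsilon\in(0,1)$ there are $\eta>0$ and $C_\varepsilon$ with the following property. Let $m\ge k$, let $Y_{\le m}\sim\mu^m$ be exchangeable given $V$, and suppose $\iota=i(V;Y_{\le m})$ is integrable. Put $\Gamma=\mathbb E(\iota-\eta m)_+$. Then*
$$(1-\varepsilon)kI(V;Y_1)\le I(V;Y_{\le k}\mid S_k)+\varepsilon I(V;Y_{\le k})+C_\varepsilon(1/m+\Gamma).$$

**PROOF.** It suffices to prove this with $O(\varepsilon)$ in place of $\varepsilon$, where the implied constants depend only on $k$. Choose $L\ge1$ with $\omega(L)\le\varepsilon$, and put $M=e^{2L/\varepsilon}$. The number $\eta$ is chosen last. Now let $K=\mathrm{KL}(\rho\|\mu)$ and $E=\{\rho>M\}$. Then
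$$\int_E\rho\log\rho\,d\mu\le2K,\qquad L\rho(E)\le\varepsilon K,\qquad\mu\{\rho>2\}\le3K.\tag{4.11}$$
Superadditivity gives $mK\le\mathbb E[\iota\mid V]$, so $\mathbb E[K;K>2\eta]\le2\Gamma/m$. Since $D_V\ge0$, we may restrict all expectations below to $\{K\le2\eta\}$.

Let $\rho_0$ equal $\rho$ off $E$ and $1$ on $E$. Use (4.4) with
$$F=\prod_{j\le k}\rho_0(y_j)+\sum_{j\le k}\rho(y_j)1_E(y_j)1_{\{\kappa(y_j,S_k)\le L\}}.$$

*Lower bound for $\log F$.* Call a tuple *regular at $j$* if $\kappa(y_j,S_k)\le L$ and $\rho\le2$ at every other coordinate. Then
$$\log F\ge\sum_j\log\rho(y_j)-\sum_j1_E(y_j)\big[k\log2+\log\rho(y_j)\,1_{\{\text{not regular at }j\}}\big].$$
Indeed, if the tuple is regular at some $j$ with $y_j\in E$, keep only the $j$th summand of $F$. Otherwise keep only the product.

Let $U$ be the fraction of $(k-1)$-subsets of $Y_2,\dots,Y_m$ which form with $Y_1$ a tuple not regular at $1$. By exchangeability and (4.11),
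$$\mathbb E\log F\ge(k-O(\varepsilon))\,\mathbb EK-k\,\mathbb E[\log_+\rho(Y_1);\Omega],\qquad\Omega=\{K\le2\eta,\ U>3\varepsilon\}.$$

Take $\eta\le\varepsilon/(6k)$. If $Y$ were independent of $V$, then $U$ would have mean at most $2\varepsilon$ given $(V,Y_1)$. The event $\Omega$ would then have probability at most $Ce^{-c_\varepsilon m}$. Taking $\eta\le c_\varepsilon/3$, its true probability is at most
$$Ce^{(2\eta-c_\varepsilon)m}+\Pr(\iota>2\eta m)\le Ce^{-\eta m}+\Gamma/(\eta m).$$
Also $\log\rho(Y_1)=\iota-i(V;Y_2,\dots,Y_m\mid Y_1)$. Therefore
$$\mathbb E[\log_+\rho(Y_1);\Omega]\le2m\Pr(\Omega)+\Gamma+e^{-m}\le C_\varepsilon(1/m+\Gamma).$$

*Upper bound for $\log PF$.* Put $G=P\rho_0^{\otimes k}-\mu(\rho_0)^k$. Since $\mu(\rho_0)\le1$,
$$\log PF\le PF-1\le G+kL\rho(E)\le G+k\varepsilon K.$$
The function $G$ has mean zero under $\mu^k$ and is bounded by $M^k$. Applying (2.2) to $G/\varepsilon$ gives
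$$Q(G)\le\varepsilon\,\mathrm{KL}(Q\|\mu^k)+A\|G\|^2,$$
where $A$ does not depend on $\eta$.

Put $g=\rho_0-1$. With constants depending on $M$, we have $\|g\|^2\le CK$ and $\|G\|\le k\|Rg\|+C\|g\|^2$. By Lemma 3.1, for any $\varepsilon'>0$ there are finitely many bounded $\psi_l$, not depending on $g$, with
$$\|Rg\|^2\le\varepsilon'\|g\|^2+\sum_l\mu(g\psi_l)^2.$$
Moreover $\mu(g\psi_l)=\rho(\psi_l)-\mu(\psi_l)+O(\|\psi_l\|_\infty K)$. Choose $\varepsilon'$ small, and then $\eta$ small. On $\{K\le2\eta\}$ we get
$$A\|G\|^2\le\varepsilon K+C_\varepsilon\sum_l\big(\rho(\psi_l)-\mu(\psi_l)\big)^2.$$
By (4.5), the last sum has mean at most $C_\varepsilon/m$. Subtracting the upper bound from the lower bound proves the lemma. ∎

**THEOREM 4.4.** *For each $\gamma>0$ there are $\eta>0$ and $C_\gamma$ such that every pair of sufficiently large size $n$ satisfies*
$$H\le(1+\gamma)\frac nkD+C_\gamma+C_\gamma\,n\,\mathbb E(i_*-\eta n)_+.$$

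**PROOF.** Fix small $\beta,\varepsilon>0$, and put $m_0=\lceil\beta n\rceil$ and $m'=\lfloor m_0/2\rfloor$. For $m_0<m\le n$, apply Lemma 4.3 to $V_m$ and $Y_{\le m'}$. By the chain rule,
$$\iota=i_*+\log\frac{p_{m-m'}(S_m-S_{m'})}{p_m(S_m)}-i_1-i_2,$$
where $i_1,i_2$ are information densities. By (2.1), for a suitable $\eta>0$ and large $n$, we have $\Gamma\le\mathbb E(i_*-\eta n)_++1/n$. So (4.3) gives
$$(1-\varepsilon)k\delta_m\le D+\varepsilon k\delta_{m-k}+C_{\beta,\varepsilon}\big(1/n+\mathbb E(i_*-\eta n)_+\big).$$
Sum over $m$. By (4.2), $H-H_{m_0}\le\sum\delta_m$ and $\sum\delta_{m-k}\le\sum\delta_m+k(D+C_0)$. By (4.10), $H_{m_0}\le C\beta nD+C$, with $C$ independent of $\beta$. Take $\beta$ and $\varepsilon$ small enough. ∎

## 5. Upper bounds

### 5.1. Finitely recorded output

Two lemmas connect Section 4 with total variation.

**LEMMA 5.1.** *Start from pairs of size $N$ with $H$ bounded, and run the walk on $Y$ for $s$ steps, where $s/N\to\infty$. The resulting law of $(W,Y)$ is within $o(1)$ in total variation of the law with the same marginals given $S_N$ under which $W$ and $Y$ are conditionally independent.*

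**PROOF.** This distance does not increase along the walk. By (4.1), at some step $ND=o(1)$. We work at that step and fix $\ell\ge4k$.

Obtain $Y'$ by redrawing $Y_{\le\ell}$ given $S_\ell$. By (4.9),
$$I(W;Y'\mid S_N)=H-H_\ell\le o(1)+C/\ell+e_\ell.$$
In view of Pinsker's inequality, it suffices to show that the laws of $(W,Y)$ and $(W,Y')$ are $o(1)$ apart, and then to let $\ell\to\infty$.

Let $f(y)$ be the law of $W$ given $Y=y$. Let $P_Bf$ be its average over a redraw of a $k$-set $B$. Pinsker's inequality gives $\mathbb E\|f-P_Bf\|_{TV}\le\sqrt D$, and $P_Bf$ is unchanged by a move on $B$.

Given $\zeta>0$, there is a number $A$, independent of $N$, and an event of probability at least $1-\zeta$ with the following properties. On it, the path of Lemma 3.2 has at most $A$ moves, all within the first $A$ coordinates. The law of each $Z^j$ restricted to it is at most $A\mu^\infty$. Keeping the first $N$ coordinates and summing over moves and blocks,
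$$\mathbb E\|f(Y)-f(Y')\|_{TV}\le\zeta+2A^2\binom Ak\sqrt D.$$
The left side bounds the required distance, and $\zeta$ is arbitrary. ∎

**LEMMA 5.2.** *Consider pairs of size $n\le N$ with $H=o(N)$. Let $Z$ be a function of $W$ that is independent of $Y$. The joint law can be changed by $o(1)$ in total variation, keeping the laws of $(W,S_n)$ and $(Z,Y)$, so that the new pair has $i_*\le o(N)$ almost surely and information at most $H+3$.*

**PROOF.** Let $f=e^{i_*}$, $\Lambda=\sqrt{N(H+1)}$ and $f_0=(1-1/N)f1_{\{i_*\le\Lambda\}}$. Since $\mathbb E(i_*)_+\le H+1$, the removed part $f-f_0$ has mass $o(1)$.

Given $(Z,S_n)$, the removed part has some mass $\sigma\ge1/N$, and marginal densities $f_1(w),f_2(y)\le1$. Replace $f$ by $f_0+f_1f_2/\sigma$. This preserves exchangeability and the stated laws, and it is at most $e^\Lambda+N$. Finally, use $(x+y)\log(x+y)\le x\log2x+y\log2y$. The new information is at most $\log2+(H+1)+\mathbb E\,\sigma\log(1/\sigma)\le H+3$. ∎

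**PROOF OF THEOREM 2.2.** By reversibility, $(X^0,F(X^s))$ has the same law as $(X^s,F(X^0))$. So take $W=F(X^0)$ and $Y=X^t$. These are pairs, with information $H(t)$ and $H(0)\le b$. Fix a small $\gamma<\varepsilon/3$.

By (4.1) and (4.10), $H(t+1)\le(1-c/N)H(t)+C/N$. After $\gamma(N/k)\log b$ steps,
$$H\le b^{1-c\gamma/k}+C=o(N).$$
Apply Lemma 5.2 with $Z$ constant. The bound on $i_*$ persists under the walk, because each step averages the density $e^{i_*}$. Theorem 4.4 now gives
$$H(t+1)\le\Big(1-\frac k{(1+\gamma)N}\Big)H(t)+\frac{C_\gamma}N.$$
After $(1+\gamma)(N/k)\log b$ more steps, $H$ is bounded. By Lemma 5.1, another $\gamma(N/k)\log b$ steps complete the proof of (a).

A histogram as in (b) takes at most $\exp(N^{1+o(1)})$ values, so (a) applies with $\log b\sim\log N$. The lower bound was proved in Section 2.3. ∎

### 5.2. Spanning trees

For the rest of Section 5, $k$ is strongly admissible, and $r=k-1\ge2$. With $W=X^0$ the information is initially infinite. We show that after $O(N)$ steps it is finite on most of the coordinates.

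The sequence of chosen $k$-sets, or *schedule*, defines a multigraph. It has an initial vertex for each coordinate and a vertex for each step. Each coordinate is *held* by the last vertex that involved it. A new step is joined by $k$ edges to the holders of its $k$ coordinates.

**LEMMA 5.3.** *Fix $\alpha\in(0,1)$. With probability tending to one, there is a stopping time $s_0\le2kN/\alpha$ for the schedule at which some set $\mathcal U$ of steps holds more than $(1-\alpha)N$ coordinates, contains step $s_0$, and has $r$ edge-disjoint spanning trees.*

**PROOF.** Add vertices and edges one at a time. Maintain a partition into clusters, starting from singletons, such that any $q\ge2$ clusters have fewer than $r(q-1)$ edges between them. If a new edge creates a collection with exactly $r(q-1)$, merge a maximal such collection. This restores the rule.

Nash-Williams (1964) showed that a multigraph in which every $q$ vertices span at most $r(q-1)$ edges is a union of $r$ edge-disjoint forests. By induction, each cluster therefore has $r$ edge-disjoint spanning trees. A singleton of degree less than $r$ cannot take part in a merger, as the other clusters would have too many edges. In particular, initial vertices remain singletons.

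Let $\Psi$ be $r$ times the number of clusters, minus the number of edges between clusters. It starts at $rN$, stays positive, and is unchanged by mergers. A new vertex together with its first $r$ edges also leaves it unchanged. The $k$th edge lowers $\Psi$ by one, unless the new vertex has just been merged. If it was merged with $q-1$ old clusters, these had $r(q-2)$ edges between them, which forces $q=2$.

Thus $\Psi$ never increases over a step, and it drops whenever the first two chosen coordinates are held by different clusters. This has probability at least $\alpha$ while no cluster holds more than $(1-\alpha)N$ coordinates. So with probability tending to one such a cluster appears within $2kN/\alpha$ steps. When it first appears, it contains the newest vertex. ∎

**LEMMA 5.4.** *Condition on a schedule as in Lemma 5.3. Let $Y$ be the coordinates of $X^{s_0}$ held by $\mathcal U$, in random order. Let $W$ consist of $X^0$ and the other coordinates of $X^{s_0}$. Then $(W,Y)$ is a pair with $H\le Cs_0$.*

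**PROOF.** Let $v_*$ be the last step. Let $Y'$ be $Y$, before shuffling, with the outputs of $v_*$ omitted. Those outputs are fresh given their sum, and $W$ determines the sum over $Y$. So $H\le I(W;Y')$.

Let $g_\epsilon$ be the centered Gaussian density with covariance $\epsilon^2I$, where $\epsilon\le1$, and put $p^\epsilon=p_k*g_\epsilon$. Modify each step $v$ as follows. Add Gaussian noise to its input sum to get $\Sigma_v$, and draw its outputs from $\mu^k$ conditioned on that noisy sum. This still preserves $\mu^N$. Relative to $\mu$ for each initial or drawn value, and Lebesgue measure for each $\Sigma_v$, the whole history has density
$$\prod_v\frac{g_\epsilon(\Sigma_v-\mathrm{in}_v)\,g_\epsilon(\Sigma_v-\mathrm{out}_v)}{p^\epsilon(\Sigma_v)}.\tag{5.1}$$
Here $\mathrm{in}_v$ and $\mathrm{out}_v$ are the input and output sums. Each edge of the multigraph carries one value.

Let $W^+$ consist of the $\Sigma_v$ for $v\notin\mathcal U$ and all values other than $Y$ and those on the $r$ trees. It determines $W$. The factors of (5.1) with $v\notin\mathcal U$ define a probability law for $W^+$, as one sees by integrating in reverse time order. Let $L$ be the density of $(W^+,Y')$ with respect to the product of this law and $\mu^{|Y'|}$. Then $I(W;Y')\le\mathbb E\log L$.

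The factor at $v_*$ integrates to one. So $L$ is the integral of the factors with $v\in\mathcal U'=\mathcal U\setminus\{v_*\}$, over their $\Sigma_v$ and the tree values. Let $L_0$ be the same integral without the denominators. Then
$$L_0/L=\mathbb E\Big[\prod_{v\in\mathcal U'}p^\epsilon(\Sigma_v)\,\Big|\,W^+,Y'\Big].$$
Each $\Sigma_v$ has density $p^\epsilon$, whose entropy is at most $C$. Jensen's inequality gives $\mathbb E\log L\le\mathbb E\log L_0+Cs_0$.

In $L_0$, integrate over each $\Sigma_v$ and write $(g_\epsilon*g_\epsilon)(\mathrm{in}_v-\mathrm{out}_v)$ as a Fourier integral in a variable $\xi_v$. Put $\xi_{v_*}=0$. Integrating the tree values and applying Hölder's inequality to the $r$ trees,
$$L_0\le\int\prod_{\text{tree edges }uv}|\varphi(\xi_u-\xi_v)|\,d\xi\le\Big(\int|\varphi|^r\Big)^{|\mathcal U'|}.$$
The last bound uses that the differences along a spanning tree give a unimodular change of variables. Hence $I(W;Y')\le Cs_0$, uniformly in $\epsilon$.

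It remains to remove the noise. The modified step $P^\epsilon$ satisfies $P^\epsilon=PP^\epsilon P$ and $0\le P^\epsilon\le1$, and its change in the sum tends to zero in probability. Testing on bounded continuous functions of $S_k$ shows that $P^\epsilon\to P$ strongly. So the law of $(X^0,X^{s_0})$ converges on measurable rectangles. Mutual information is a supremum over finite partitions into rectangles, so the bound passes to the limit. ∎

### 5.3. Exact output

**PROOF OF THEOREM 2.1.** Only the upper bound remains. Fix a small $\gamma<\varepsilon/4$ and put $a=(1-\gamma)k/N$. Fix $\beta>0$, small in terms of $\gamma$. Constants may now depend on both. Apply Lemmas 5.3 and 5.4 with $\alpha=\beta^2$, and count time from $s_0=O(N)$.

*Bookkeeping.* Call the observations in $Y$ *good* and the others *bad*. Keep the good list shuffled. Let $W$ record $X^0$ and the entire history of the bad list. If a step chooses $j$ bad observations, update the lists as follows:

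- if $j=0$, the $k$ outputs are good;
- if $j=1$, the $k$ outputs are good, so the bad list shrinks;
- if $j\ge2$, the $k-j$ good inputs are added to the record, and all outputs are bad.

Call a step *exceptional* if $j\ge1$. The sequence of $j$'s is independent of the observations, and we condition on it. At each time all $N$ observations are then i.i.d. with law $\mu$, and $W$ determines the sum over the good list.

Let $B_t$ be the number of bad observations. While $B_t\le\beta N$, the case $j=1$ has probability $(1-O(\beta))kB_t/N$, and $j\ge2$ has probability $O(\beta B_t/N)$. So $\mathbb E[B_{t+1}\mid B_t]\le(1-a)B_t$. By the maximal inequality, $B_t$ ever exceeds $\beta N$ with probability at most $\beta$. Let $\chi_t$ indicate that this has not happened by time $t$ and that the next step is exceptional. Then $\mathbb E\chi_t\le k\beta^2(1-a)^t$.

Put $t_1=\lceil N\sqrt{\log N}\rceil$ and $t_2=\lceil(1+3\gamma)t_N\rceil$. Let $c/N\le a$ be a contraction rate furnished by (4.10). By Markov's inequality, outside an event of probability $2\beta+o(1)$, we have $B_t\le\beta N$ throughout, $B_{t_2}=0$, and
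$$\sum_t\chi_t\le N,\qquad\sum_{t\ge t_1}\chi_t\le\frac N{\log^2N},\tag{5.2}$$
$$\sum_{t<t_1}\chi_t(1-c/N)^{t_1-t}\le\frac N{\log N},\qquad\sum_{t<t_2}\chi_t(1-a)^{t_2-t}\le1.\tag{5.3}$$
Fix a sequence of $j$'s with these properties.

*Exceptional steps.* Let the good list have size $n$ and sum $S$. Write $Y^-$ for its unchosen members and $Y^+$ for its chosen ones. If $j\ge2$, independence of $Y^+$ and $Y^-$ shows that the new information density is
$$i(W;Y^-\mid Y^+,S)=i_*-i(W;Y^+\mid S).\tag{5.4}$$
So $H$ does not increase.

If $j=1$, let $S'$ be the new sum. It is determined by $W$, and the outputs are fresh given $S'$ and $Y^-$. Before shuffling, the new information density is
$$i(W;Y^-\mid S')=i_*-i(W;Y^+\mid S,Y^-)+i(S;Y^-)-i(S';Y^-).\tag{5.5}$$
So $H$ increases by at most $(h_n-h_{k-1})-(h_{n+1}-h_k)\le C_0$.

*Decay.* By (5.2), $H(t)\le CN$ for all $t$. Therefore (4.1) and (4.10) give
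$$H(t+1)\le(1-c/N)H(t)+C/N+C\chi_t.$$
By (5.3), $H(t_1)=o(N)$. At time $t_1$ apply Lemma 5.2, with $Z$ the bad list. This preserves the properties listed under bookkeeping, and makes $i_*\le o(N)$.

We check that $i_*$ stays small. By the chain rule, a run of ordinary steps and shuffles subtracts one information density from $i_*$. Exceptional steps change it according to (5.4) or (5.5). In (5.5), $i(S;Y^-)\le C-\log p_n(S)$, because condition (c) makes $p_{k-1}$ bounded.

By (2.1) and (5.2), the total increase of $i_*$ up to any later time is thus a sum of $O(N/\log^2N)$ terms $\zeta$, each with $\mathbb Ee^\zeta\le CN^d$. Each of these satisfies $\mathbb E(\zeta-(d+3)\log N)_+\le CN^{-3}$. It follows that $\mathbb E(i_*-\eta n)_+\le1/N$ for fixed $\eta>0$ and large $N$.

Theorem 4.4 now gives, for $t\ge t_1$,
$$H(t+1)\le(1-a)H(t)+C/N+C\chi_t.$$
Since $(1-\gamma)(1+3\gamma)>1$, this and (5.3) show that $H(t_2)\le C$. At time $t_2$ every observation is good. After $\gamma t_N$ more steps, Lemma 5.1 shows that the sample is within $o(1)$ of being conditionally independent of $X^0$ given $S_N$.

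Averaging over schedules gives $\limsup d(s)\le2\beta$ for $s\ge(1+\varepsilon)t_N$. Let $\beta\to0$. ∎

## 6. Analytic families

**PROPOSITION 6.1.** *Let $\mathcal X$ be a compact connected real-analytic manifold or a closed box. Let $T$ be analytic (on a neighborhood, in the case of a box), with $1,T_1,\dots,T_d$ linearly independent. Let $\mu_0$ have a density with respect to volume that is bounded above and away from zero. Then every $k\ge d+1$ is admissible, and every sufficiently large $k$ is strongly admissible.*

**PROOF.** Condition (a) is clear. The directional derivatives of $T$ span $\mathbb R^d$, since otherwise some nontrivial $\xi\cdot T$ would be constant. So the map $S_d:\mathcal X^d\to\mathbb R^d$ is a submersion somewhere, and by analyticity on a dense open set. Hence $S_d$ has a density, which is bounded below on some ball.

Cover $\mathcal X^d$ by finitely many compact coordinate boxes. In each, choose $d$ coordinates for which the Jacobian $J$ of $S_d$ is not identically zero. With the other coordinates fixed, the number of regular preimages of a point is uniformly bounded [Bierstone and Milman (1988)]. Also $\int|J|^{-c}<\infty$ for some $c>0$, as for any nonzero analytic function. The change of variables formula and Jensen's inequality bound $\int p_d^{1+c}$ by a constant times the sum of these integrals. For much finer results of this kind, see Glazer, Hendel and Sodin (2022).

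Further convolution preserves (b). Condition (c) holds for large $k$ by the Hausdorff–Young inequality. ∎

Condition (c) does not depend on $\theta$. On the support of $T$, the function $e^{\theta\cdot u}$ agrees with a smooth function of compact support. So changing $\theta$ convolves $\varphi$ with an integrable function.

**EXAMPLE 6.2.** For Neyman's model of degree $d\ge2$, $T(x)=(x,\dots,x^d)$ on $[0,1]$. Theorem 2.2 holds for $k\ge d+1$. This range is best possible, because moves on $d$ observations only permute them. The integral $\int|\varphi|^r$ is the singular integral of Tarry's problem, which converges for $r>d(d+1)/2+1$ [Arkhipov, Chubarikov and Karatsuba (2004), Chapter 1]. So Theorem 2.1 holds for $k\ge d(d+1)/2+3$. For $d=4$ this gives the values $5$ and $13$ of the Introduction.

**EXAMPLE 6.3.** For the von Mises family on the circle, take $\mu$ uniform. Then $\varphi(\xi)=J_0(|\xi|)=O(|\xi|^{-1/2})$. Theorem 2.2 holds for $k\ge3$ and Theorem 2.1 for $k\ge6$. For Fisher's family on the two-sphere, $\varphi(\xi)=\sin|\xi|/|\xi|$, and the corresponding ranges are $k\ge4$ and $k\ge5$.

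**EXAMPLE 6.4.** The restriction to typical data cannot be removed. Take $T(x)=(x,x^2-x^3)$ on $[0,1]$, any $k\ge3$, and $x_0=1/(4k)$. The function
$$w(x)=(x-x_0)^2(1-2x_0-x)$$
is affine in $T$, and is at least $(x-x_0)^2/3$ on $[0,\frac12]$. Let
$$A=\Big\{x\in[0,\tfrac12]^N:\ \sum_jw(x_j)<x_0^2/3\Big\}.$$
This set has positive measure. Its points have all coordinates below $2x_0$, so any $k$ of them sum to less than $\frac12$. Since $\sum_jw(x_j)$ is conserved, the walk never leaves $A$.

On $A$, $S_N/N\to T(x_0)$ uniformly. This point is interior to the convex hull of the curve, because $w$ takes both signs. Tilt $\mu$ to have mean $t/N$. For $t/N$ near $T(x_0)$, the local limit theorem shows that the first $\lfloor N/2\rfloor$ coordinates under $\pi_t$ have bounded density with respect to the tilted product measure. Hence $\pi_t(A)\to0$. Thus, for each $k\ge3$ and large $N$, the walk is reducible on a set of fibers of positive measure. By Proposition 6.1, it nevertheless has the cutoff of Theorem 2.2(b) from typical data, and that of Theorem 2.1 when $k$ is large.
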